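# Evolutionary games with facilitators in rarely interacting groups: How many facilitators are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large well-mixed population playing the prisoner's dilemma, cooperation facilitators must form a finite fraction of the population before selection favors cooperation. We ask how many are needed when the population is split into well-mixed groups linked by rare pairwise comparisons. The group sizes, the positions of the $\ell$ facilitators and the undirected contact network may be chosen freely. We treat prisoner's dilemma and snowdrift games whose payoffs satisfy $\kappa=T+P-R-S>0$, with Fermi updating at any fixed selection strength, in the limit of rare contacts. If $\ell R>\kappa$, a star-shaped arrangement keeps the fixation probability of one cooperator bounded away from zero as the population size $N$ grows. If $\ell R<\kappa$, this probability is exponentially small in $N$ for every arrangement. When all groups must have at least $K$ members, the threshold is asymptotic to $\xi^*K$ as $K\to\infty$, with an explicit $\xi^*$, and is attained by putting all facilitators in one group. Neither $\kappa/R$ nor $\xi^*$ depends on $N$ or on the selection strength.

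## 1. Introduction

In a finite population, the success of cooperation is commonly measured by the probability that one cooperator takes over a population of defectors. Selection favors the replacement of defection when this probability exceeds its neutral value [1].

Mobilia [2,3] studied this criterion in the presence of *facilitators*. These individuals reward the cooperators they meet, give nothing to defectors, and neither reproduce nor change. For well-mixed populations, Ref. [3] finds the critical *density* of facilitators in prisoner's dilemma (PD), snowdrift (SD) and stag-hunt (SH) games. It can be large: about 68% and 44% in the two PD examples given there. Szolnoki, Perc and Mobilia [4] simulated facilitators on networks, again at fixed density, and found them especially effective on the largest hubs.

Here we take the populations of Ref. [3] as building blocks, link them by rare contacts, and ask for the least *number* of facilitators that works when the whole arrangement is optimized. For the PD and SD games of Ref. [3] with $\kappa=T+P-R-S>0$, we prove that a fixation probability bounded away from zero in arbitrarily large populations requires exactly
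$$\ell^*=\lfloor \kappa/R\rfloor+1$$
facilitators, whatever the selection strength. In the two examples above, $\ell^*=6$ and $\ell^*=2$. The main step is to rule out every arrangement with fewer facilitators. We also find the asymptotic threshold when only large groups are allowed.

The rare-contact limit is a standard tool [5]. It was applied to games by Hauert and Imhof [6], and cooperation among groups on graphs is studied in Ref. [7]. Weighted networks without facilitators have been analyzed under weak selection [8], including hierarchies of weights [9]. Ref. [10] optimizes the location of sites at which a mutant has an advantage, but there the mutant is neutral elsewhere. Here, cooperators are at a disadvantage in all but a bounded number of groups. Our constructions draw on the amplifying effect of stars [11] and resemble the solvable case of two-colored graphs [12]. Martingale methods for fixation probabilities are also well established [13]. To our knowledge, the thresholds, and the potential function that proves them optimal over all networks, are new.

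Section 2 defines the model, and Section 3 derives two criteria for fixation. Section 4 treats free group sizes and Section 5 treats large groups. We conclude in Section 6.

## 2. Subdivided populations with cooperation facilitators

A cooperator ($\mathsf C$) earns $R$ against a cooperator and $S$ against a defector ($\mathsf D$). A defector earns $T$ and $P$, respectively. Against a facilitator, a cooperator earns $R$ and a defector earns $0$. We use the games of Ref. [3], with $b,c,d>0$:

| Game | $(R,S,T,P)$ | Range | $\kappa=T+P-R-S$ |
|---|---|---|---|
| PD | $(b-c,\,-c,\,b,\,d-c)$ | $b>c,\ b>d$ | $c+d$ |
| SD | $(b-c,\,d-c,\,b,\,-c)$ | $b>c+d$ | $c-d$ |
| SH | $(b,\,-c,\,b-c,\,d-c)$ | $b>c>d$ | $d-c$ |

The PD and SD games satisfy
$$T>R>0,\qquad R>P,\qquad R>S,\qquad R-S+P>0. \tag{1}$$

The $N$ individuals are divided into groups. Group $j$ has $N_j\ge2$ members, of which $\ell_j$ are facilitators and $n_j=N_j-\ell_j\ge1$ are *players*. Payoffs are averaged over the other members of one's own group. The fraction of a player's partners that are facilitators is $f_j=\ell_j/(N_j-1)$, and
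$$n_jf_j\le \ell_j. \tag{2}$$
When group $j$ contains $t$ defectors, $1\le t\le n_j-1$, the payoff of its cooperators minus that of its defectors is
$$\Delta_j(t)=R-\frac{(R-S)t+T(n_j-t)+P(t-1)}{N_j-1}. \tag{3}$$
By (1), $\Delta_j(t)\le R$ in PD and SD games.

The groups are linked by a connected network with weights $w_{ij}=w_{ji}\ge0$. An *arrangement* is a choice of the $N_j$, the $\ell_j$ and the $w_{ij}$.

## 3. Dynamics and cooperation fixation probability

Fix a selection strength $s>0$. When a cooperator with payoff $\pi_{\mathsf C}$ is compared with a defector with payoff $\pi_{\mathsf D}$, both become cooperators with probability $[1+e^{-s(\pi_{\mathsf C}-\pi_{\mathsf D})}]^{-1}$. Otherwise both become defectors.

Within a group, uniformly chosen pairs are compared, as in Ref. [3]. Let $\phi_j^{\mathsf C}$ and $\phi_j^{\mathsf D}$ be the fixation probabilities of one cooperator and of one defector in the isolated group $j$. With $\Sigma_j(m)=\sum_{t=1}^m\Delta_j(t)$, the usual birth-death formulas read
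$$Z_j\equiv\frac1{\phi^{\mathsf D}_j}=\sum_{m=0}^{n_j-1}e^{s\Sigma_j(m)},\qquad \frac{\phi_j^{\mathsf C}}{\phi_j^{\mathsf D}}=e^{s\Sigma_j(n_j-1)}. \tag{4}$$

In addition, a random player of group $i$ is compared with a random player of group $j$ at rate $\varepsilon w_{ij}$. *Throughout, we take $\varepsilon\to0$ for each fixed arrangement.* Every group then reaches consensus between contacts, and the state is the set $A$ of cooperating groups.

The players of a cooperating group earn $R$, and those of a defecting group $j$ earn $P(1-f_j)$. Put
$$u_j=e^{s[R-P(1-f_j)]}\phi_j^{\mathsf C},\qquad v_j=\phi_j^{\mathsf D},\qquad \omega_j=\frac1{1+e^{s[R-P(1-f_j)]}}.$$
After rescaling time, a link between $i\in A$ and $j\notin A$ causes the transitions
$$A\to A\cup\{j\}\ \text{ at rate } w_{ij}\omega_j\,u_j,\qquad A\to A\setminus\{i\}\ \text{ at rate } w_{ij}\omega_j\,v_i. \tag{5}$$
Summing (3) gives the bias of a group:
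$$\rho_j\equiv\frac{u_j}{v_j}=\exp\Big\{sn_j\big[f_jR-(1-f_j)\kappa/2\big]\Big\}. \tag{6}$$

Let $H_j$ be the probability that cooperation takes over from $A=\{j\}$. A single cooperator in group $j$ then fixates with probability $\phi_j^{\mathsf C}H_j$. We write $\Phi$ for the average of this quantity over all players. With $\ell$ facilitators and $s=0$, every arrangement has $\Phi=1/(N-\ell)$.

If there are $M$ identical groups, (5) makes $|A|$ a biased random walk on every network, as is usual for link dynamics [14]. For $\rho\ne1$ this gives
$$\Phi=\phi^{\mathsf C}\,\frac{1-\rho^{-1}}{1-\rho^{-M}}.$$
When $\kappa<0$, as in the SH games and the SD games with $c<d$, we have $\rho>1$ even without facilitators, so none are needed.

*From now on, the game is a PD, or an SD with $c>d$, so that $\kappa>0$.* Then (6) becomes
$$\log\rho_j=sB\,n_j(f_j-z_c),\qquad B=R+\frac\kappa2,\qquad z_c=\frac{\kappa}{2R+\kappa}. \tag{7}$$
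Here $z_c$ is the density above which $\phi^{\mathsf C}>\phi^{\mathsf D}$ in a large well-mixed population [3]. Spreading facilitators evenly over identical groups therefore still requires a number proportional to $N$.

We study the quantity
$$\Phi_{\max}(N,\ell,K)=\sup\Phi,$$
where the supremum runs over all arrangements of $N$ individuals with at most $\ell$ facilitators and all $N_j\ge K$.

For groups with at most $\ell$ facilitators, there is a constant $C$, depending only on the game, $s$ and $\ell$, such that
$$\phi_j^{\mathsf C}\le u_j\le\rho_j\le Ce^{-s\kappa n_j/2},\qquad v_j\ge 1/C. \tag{8}$$
The first chain follows from (1), (2), (7) and $v_j\le1$. For the last bound, note that $\Sigma_j(m)/m$ is affine in $m$. Its values at $m=1$ and $m=n_j-1$ tend to $R-T<0$ and $-\kappa/2<0$ as $n_j\to\infty$. Hence the sum (4) is bounded uniformly in $n_j$.

### 3.1. A criterion for takeover

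Consider a star with hub $0$, leaves $1,\dots,M$ and weights $w_{0j}=\delta^j$, and let $\delta\to0$. Restrict it to the groups $0,\dots,j$. Let $U_j/u_0$ be the limiting probability that cooperation takes over from the hub alone, and let $V_j/v_0$ be the same probability for defection. Thus $U_0=u_0$ and $V_0=v_0$.

In this limit, the groups $0,\dots,j-1$ reach consensus between successive events on link $j$. By (5), they act on that link as a single group with parameters $(U_{j-1},V_{j-1})$. Therefore
$$U_j=\frac{U_{j-1}u_j}{u_j+V_{j-1}},\qquad V_j=\frac{V_{j-1}v_j}{v_j+U_{j-1}}. \tag{9}$$
A cooperating leaf $j$ must first convert the groups before it, and these must then convert the later leaves in turn. Hence, in the limit,
$$H_0=\frac{U_M}{U_0},\qquad H_j=\frac{U_{j-1}}{U_{j-1}+v_j}\,\frac{U_M}{U_j}\quad(j\ge1). \tag{10}$$

**Lemma 1.** *Fix the groups $0,\dots,j_0$ and a group type $(u,v)$ with $uU_{j_0}>vV_{j_0}$. There are constants $C_0,p_0>0$ with the following property. Let $L\ge1$. Append $J\ge C_0L$ groups of type $(u,v)$, and then any number of groups with $u_j\ge e^{-L}$. For sufficiently small $\delta$, every group has $H_j\ge p_0$.*

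*Proof.* Along the $J$ identical groups, (9) gives
$$u+V_j=\frac{uv+uU_{j-1}+vV_{j-1}}{v+U_{j-1}},\qquad v+U_j=\frac{uv+uU_{j-1}+vV_{j-1}}{u+V_{j-1}}.$$
Hence
$$\zeta=\frac{v(u+V_j)}{u(v+U_j)} \tag{11}$$
does not change, and $\zeta<1$ by hypothesis. It follows that $U_j\ge U_*\equiv v(1/\zeta-1)>0$. Each step multiplies $V_j/U_j$ by $\zeta$ and decreases $U_j$. After these $J$ steps we thus have $V\le V_{j_0}\zeta^J$.

Now consider the remaining groups. As long as $U\ge U_*/2$, each step multiplies $V$ by at most $(1+U_*/2)^{-1}$ and lowers $\log U$ by at most $e^LV$. The total loss in $\log U$ is at most
$$e^LV_{j_0}\zeta^J(1+2/U_*),$$
which is below $\log2$ if $C_0$ is large. By induction, $U_M\ge U_*/2$. Since $U_M\le U_j\le u_0$ and $v_j\le1$, the claim follows from (10). ∎

### 3.2. A criterion for extinction on every network

The next criterion does not involve the weights $w_{ij}$.

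**Lemma 2.** *Let $\theta>0$, $Y\ge0$ and $0<\gamma\le1$. Consider an arrangement with at most $\ell$ facilitators. Suppose there are numbers $a_j,y_j\ge0$ with $\sum_jy_j\le Y$ such that every group satisfies*
$$v_j\big[a_je^{y_j}+\theta(e^{y_j}-1)\big]\ge1, \tag{12}$$
$$u_j\big[a_je^{Y-y_j}+\theta(1-e^{-y_j})\big]\le\gamma. \tag{13}$$
*Then $\phi_j^{\mathsf C}H_j\le C/N$ for all $j$. If $\gamma<1$, then $\phi_j^{\mathsf C}H_j\le Ce^{-N/C}$ for all $j$. The constant $C$ depends only on the game and on $s,\ell,\theta,Y,\gamma$.*

*Proof.* Write $y(A)=\sum_{j\in A}y_j$ and define the potential
$$W(A)=\sum_{j\in A}a_j+\theta\big(1-e^{-y(A)}\big).$$
For $j\notin A$ we have $y(A)\le Y-y_j$. By (13), the increment $\alpha=W(A\cup\{j\})-W(A)$ satisfies
$$u_j\alpha=u_je^{-y(A)}\big[a_je^{y(A)}+\theta(1-e^{-y_j})\big]\le\gamma e^{-y(A)}. \tag{14}$$
For $i\in A$ we have $y(A)\ge y_i$. By (12), the decrement $\beta=W(A)-W(A\setminus\{i\})$ satisfies
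$$v_i\beta=v_ie^{-y(A)}\big[a_ie^{y(A)}+\theta(e^{y_i}-1)\big]\ge e^{-y(A)}. \tag{15}$$
By (5), every link contributes a nonpositive drift to $W$. So $W$ is a nonnegative supermartingale, and $H_j\le W(\{j\})/W(\Omega)$, where $\Omega$ is the set of all groups.

For the first bound, take $\gamma=1$ and increase each $a_j$ until (13) is an equality. This preserves (12) and gives $a_j\ge e^{-Y}/u_j-\theta y_j$. By (8),
$$W(\Omega)\ge (N-\ell)/C-\theta Y.$$
Also, (14) with $A=\emptyset$ gives $\phi_j^{\mathsf C}W(\{j\})\le u_jW(\{j\})\le1$. The first bound follows.

Now let $\gamma<1$. Replace each of the original $a_j$ by $\min(a_j,1/v_j)$. This preserves (12) and (13), and by (8) all increments $\alpha,\beta$ are now bounded by a constant. For $\eta>0$ with $\eta^2\le\min(1,s\kappa/4)$, put
$$E(A)=\exp\Big(\eta W(A)+\eta^2\sum_{j\in A}n_j\Big).$$
A link between $i\in A$ and $j\notin A$ contributes to the drift of $E$ a positive multiple of
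$$u_j\big(e^{\eta\alpha+\eta^2n_j}-1\big)-v_i\big(1-e^{-\eta\beta-\eta^2n_i}\big).$$
By $e^x-1\le x+x^2e^x$ and the exponential decay of $u_j$ in (8), the first term is at most $\eta u_j\alpha+C\eta^2$. The subtracted term is at least $v_i(1-e^{-\eta\beta})\ge\eta v_i\beta-C\eta^2$. By (14) and (15), the difference is at most
$$-\eta(1-\gamma)e^{-Y}+2C\eta^2,$$
which is negative for small $\eta$.

Thus $E$ is a supermartingale, and
$$H_j\le E(\{j\})/E(\Omega)\le e^{-\eta^2(N-\ell-n_j)}.$$
Multiplying by $\phi_j^{\mathsf C}\le Ce^{-\eta^2n_j}$, which follows from (8), completes the proof. ∎

## 4. How many facilitators are needed when the group sizes are free?

**Theorem 1.** *Consider a PD game, or an SD game with $c>d$, in the rare-contact limit. Fix $s>0$ and an integer $\ell\ge0$.*

*(a) If $\ell R>\kappa$, then $\liminf_{N\to\infty}\Phi_{\max}(N,\ell,2)>0$.*

*(b) If $\ell R=\kappa$, then $\Phi_{\max}(N,\ell,2)\le C/N$.*

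*(c) If $\ell R<\kappa$, then $\Phi_{\max}(N,\ell,2)\le Ce^{-N/C}$.*

*The constant $C$ depends only on the game, $s$ and $\ell$. The bounds in (b) and (c) hold wherever the first cooperator appears.*

### 4.1. The case $\ell R>\kappa$

Form $\ell$ *core groups*, each consisting of one player and one facilitator. Each has $(u,v)=(e^{sR},1)$. Use them as the hub and the first $\ell-1$ leaves of the star in Section 3.1. Induction on (9) gives
$$U_{\ell-1}=U\equiv\frac{e^{sR}-1}{1-e^{-s\ell R}},\qquad V_{\ell-1}=Ue^{-s\ell R}.$$

Split the remaining players into pairs, with one final triple if $N$ is odd. By (6), a pair has $u/v=e^{-s\kappa}$. The hypothesis $uU_{\ell-1}>vV_{\ell-1}$ of Lemma 1 is therefore exactly $\ell R>\kappa$. Only three types of group occur, so the $\phi_j^{\mathsf C}$ are bounded below. This proves (a). ∎

For this arrangement the limit is explicit. Along the pairs, $V_j\to0$, so (11) gives $U_j\to U_*$. By (10), $H_j\to1-\zeta$. As $N\to\infty$ through even values, with $\delta\to0$ taken first,
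$$\Phi\to(1-v)\,\frac{U}{U+v}\,\Big(1-e^{-s(\ell R-\kappa)}\Big),\qquad v=\frac1{1+e^{-s(T-S)}}. \tag{16}$$

The bulk of the population need not live in pairs. A facilitator-free group of size at most $L$ has $u_j=\rho_jv_j\ge e^{-s\kappa L/2}/C$, so Lemma 1 also gives the following.

**Corollary.** *Under the hypotheses of Theorem 1(a), there are constants $C_1,p_0>0$, depending only on the game, $s$ and $\ell$, with the following property. Any collection of facilitator-free groups of size at most $L$, together with the $\ell$ core groups and $\lceil C_1L\rceil$ pairs, can be linked so that every group has $H_j\ge p_0$.*

Above the threshold, each added pair makes the core harder for defectors to convert, although the pair contains no facilitator. This is how the same $\ell$ facilitators can serve groups of any size.

### 4.2. The case $\ell R\le\kappa$

We verify the hypotheses of Lemma 2. In case (b), put $R'=R$. In case (c), choose $R'>R$ with $\ell R'<\kappa$. Set
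$$\lambda=e^{sR'},\qquad q=\lambda^{\ell/2},\qquad \theta=\frac1{\lambda-1},\qquad Y=\ell\log\lambda,$$
$$\gamma=\exp\big(-s\min\{R'-R,\ (\kappa-\ell R')/2\}\big).$$
Thus $\gamma=1$ in case (b) and $\gamma<1$ in case (c). We write $[m]=(\lambda^m-1)/(\lambda-1)$.

Consider a group with $n$ players and $k\le\ell$ facilitators, and drop its index. It suffices to satisfy (12) and (13) with $y\le k\log\lambda$, since then $\sum_jy_j\le Y$.

By (6), $\rho\le\gamma\lambda^{h}$, where
$$h=nf-\frac{\ell}{2}\,n(1-f)=\frac{n}{n+k-1}\Big(k-\frac{(n-1)\ell}2\Big).$$
We have $h=1$ for $n=1$, $h\le k/(k+1)$ for $n=2$, and $h\le0$ for $n\ge3$. Also, (2) gives $nf\le k$ and $n(1-f)\ge n-k$. Hence
$$\rho\le\gamma\lambda\qquad\text{and}\qquad\rho\le\gamma\lambda^kq^{-(n-k)}. \tag{17}$$
Finally, $\Delta(t)\le R'$, so the term of index $m$ in (4) is at most $\lambda^m$. In particular, $1\le Z\le[n]$.

*Groups with $Z\le[k]$.* Take $a=0$ and $e^y=1+(\lambda-1)Z$, so that $\lambda\le e^y\le\lambda^k$. Then (12) is an equality. The left side of (13) equals $uZe^{-y}=\rho e^{-y}$, which is at most $\gamma$ by (17).

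*Groups with $Z>[k]$.* These have $n\ge k+1$. Take $e^y=\lambda^k$ and $a=(Z-[k])\lambda^{-k}$, so that (12) is again an equality. With $p=1-[k]/Z\in(0,1]$, the left side of (13) equals $\rho\lambda^{-k}Q$, where
$$Q=1+p\,(q^2\lambda^{-k}-1).$$
Note that $q^2\lambda^{-k}\ge1$. By (17), it remains to show that $Q\le q^{n-k}$.

If $n\ge k+2$, this follows from $Q\le q^2$.

If $n=k+1$, then $n\ge2$, because the group has at least two members. Let $\tau$ be the last term of the sum (4). The other terms add up to a number between $1$ and $[k]$, so $p\le\tau/(1+\tau)$. Moreover, by (4), (8) and (17),
$$\tau=\phi^{\mathsf C}/\phi^{\mathsf D}\le\rho\le\lambda^k/q.$$
Therefore $p\le\lambda^k/(q+\lambda^k)$, and
$$Q\le1+\frac{q^2-\lambda^k}{q+\lambda^k}\le1+\frac{q^2-1}{q+1}=q.$$

Lemma 2 now gives (b) and (c). ∎

In the parameters of Ref. [3], the least number of facilitators that can keep $\Phi$ bounded away from zero is as follows.

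- In PD games, $\ell^*=\lfloor(c+d)/(b-c)\rfloor+1$.
- In SD games with $c>d$, $\ell^*=\lfloor(c-d)/(b-c)\rfloor+1$.
- In the PD with $c=d$ (the donation game), one facilitator suffices exactly when $b>3c$.

For example, take the PD with $b=1$, $c=0.2$, $d=0.8$ and $s=1$. A well-mixed population of 100 needs about 44 facilitators to raise the fixation probability above its neutral value [3]. By (16), two facilitators give $\Phi\approx0.07$ in arbitrarily large subdivided populations.

## 5. How many facilitators are needed when all groups are large?

The construction above uses some groups of size two. We now require $N_j\ge K$ for all $j$. Define
$$\xi^*=\begin{cases}\dfrac{1+z_c-\sqrt{1-6z_c+z_c^2}}{2}, & z_c\le\dfrac{7-3\sqrt5}{2}\approx0.146,\\[3mm] \dfrac{z_c}{(1-\sqrt{z_c})^2}, & \text{otherwise.}\end{cases} \tag{18}$$

**Theorem 2.** *Consider a PD game, or an SD game with $c>d$, in the rare-contact limit. Fix $s>0$ and $\xi>0$, and let $\ell=\lfloor\xi K\rfloor$. The following holds for each sufficiently large $K$.*

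*(a) If $\xi>\xi^*$, then $\liminf_{N\to\infty}\Phi_{\max}(N,\ell,K)>0$. This is achieved with all facilitators in one group.*

*(b) If $\xi<\xi^*$, then $\Phi_{\max}(N,\ell,K)\le Ce^{-N/C}$, with $C$ independent of $N$.*

To see where (18) comes from, let
$$\psi(z)=\frac{(1-z)(z-z_c)}{z}.$$
By (7), a large group with facilitator density $z$ has $\log\rho\approx sB\psi(z)$ per facilitator. The function $\psi$ increases up to $z=\sqrt{z_c}$ and decreases afterwards, while the size constraint forces $z\le\xi$. The function
$$G(\xi)=\xi\,\psi\big(\min\{\xi,\sqrt{z_c}\}\big)$$
equals $(1-\xi)(\xi-z_c)$ for $\xi\le\sqrt{z_c}$ and $\xi(1-\sqrt{z_c})^2$ beyond. It is strictly increasing, and (18) is the solution of $G(\xi^*)=z_c$.

### 5.1. The case $\xi>\xi^*$

Put all facilitators in a hub of size $\max\{K,\lceil\ell/\sqrt{z_c}\,\rceil\}$. Split the remaining players into groups of size $K$ and one final group of size in $[K,2K)$. By (7), the hub and a leaf of size $K$ satisfy
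$$\log(\rho_0\,\rho)=sBK\,[G(\xi)-z_c]+o(K).$$
This is positive for large $K$. Lemma 1 with $j_0=0$ then applies for all large $N$ and proves (a). ∎

### 5.2. The case $\xi<\xi^*$

We first bound how strongly a group can resist a defector. For a group with $z=\ell_j/N_j\le\xi$, (3) gives $\Delta_j(t)=g(t/N_j)+O(1/N_j)$, where
$$g(x)=R-(R-S+P)x-T(1-z-x).$$
By (4),
$$\log Z_j\le sN_jI(z)+\log N_j+O(1),\qquad I(z)=\max_{0\le x\le1-z}\int_0^xg. \tag{19}$$
Let $\hat z=\min\{\xi^*,\sqrt{z_c}\}$. We claim that
$$\frac{I(z)}{z}\le B\psi(\hat z)=\frac{\kappa}{2\xi^*}\qquad\text{for }0<z\le\min\{\xi^*,1\}. \tag{20}$$

The integral in (19) equals $0$ at $x=0$ and $Bz\psi(z)$ at $x=1-z$. In the stated range, $\psi(z)\le\psi(\hat z)$. So (20) holds whenever the maximum is attained at an endpoint. This covers SD games and PD games with $c\ge d$, because $g$ is then nondecreasing.

In a PD game with $d>c$, we have $g(x)=bz-c-(d-c)x$. Let $\tilde z=d/(R+d)$. For $z\ge\tilde z$, $g$ is nonnegative on $[0,1-z]$, and the maximum is again at an endpoint. For $z\le\tilde z$,
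$$\frac{I(z)}{z}=\frac{(\max\{bz-c,0\})^2}{2(d-c)z}.$$
This is nondecreasing in $z$, so it is at most $I(\tilde z)/\tilde z=B\psi(\tilde z)$.

It remains to check that $\psi(\tilde z)\le\psi(\hat z)$. This is clear if $\hat z=\sqrt{z_c}$. Otherwise $\hat z=\xi^*$, and the equation $G(\xi^*)=z_c$ reads
$$R\xi^*=\frac\kappa2\Big[(1-\xi^*)+\frac1{1-\xi^*}\Big]\ge\kappa.$$
Then $\tilde z<\kappa/R\le\xi^*\le\sqrt{z_c}$, and (20) follows from the monotonicity of $\psi$.

Now choose $\sigma$ with $\xi/\xi^*<\sigma<1$. We apply Lemma 2 with
$$Y=\sigma s\kappa K/2,\qquad\gamma=\tfrac12,\qquad\theta=\tfrac12e^{-s(R+|P|)}.$$

*Groups with $\rho_j\le e^{-Y}/2$.* Take $y_j=0$ and $a_j=1/v_j$. Both (12) and (13) hold.

*The remaining groups.* Call these exceptional, and take $a_j=0$ and $e^{y_j}=1+Z_j/\theta$. Then (12) is an equality, and (13) holds because $u_j\theta\le1/2$.

We must still show that $\sum_jy_j\le Y$. By (2) and (7),
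$$\log\rho_j\le s\big[(R+\kappa)\ell_j-\kappa N_j/2\big].$$
Since $N_j\ge K$, for large $K$ every exceptional group satisfies
$$(R+\kappa)\ell_j\ge(1-\sigma)\kappa N_j/4.$$
The exceptional groups thus have total size $O(K)$, and there are $O(1)$ of them, uniformly over arrangements. By (19) and (20),
$$\sum_jy_j\le\frac{s\kappa\ell}{2\xi^*}+O(\log K)\le\frac{\xi}{\xi^*}\,\frac{s\kappa K}{2}+O(\log K)\le Y$$
for large $K$. Lemma 2 gives (b). ∎

The asymptotically optimal arrangement of Section 5.1 has two regimes.

- When $z_c\le(7-3\sqrt5)/2$, the hub has the least allowed size and facilitator density $\xi^*$.
- When $z_c>(7-3\sqrt5)/2$, the hub is larger than $K$. Its facilitator density is $\sqrt{z_c}$, the square root of the well-mixed threshold.

## 6. Conclusion

We have determined how many facilitators are needed when a population may be divided into well-mixed groups linked by rare contacts. In PD games, and in SD games with $c>d$, the critical density of the well-mixed theory becomes a critical number, $\lfloor\kappa/R\rfloor+1$. With that many, one cooperator can take over an arbitrarily large population with probability bounded away from zero. With fewer, no choice of group sizes, placement or contact weights achieves this, at any selection strength. When all groups have at least $K$ members, the threshold is $(\xi^*+o(1))K$, and concentrating the facilitators in a single group is asymptotically optimal.

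These results concern fixation probabilities, with the rare-contact limit taken before $N\to\infty$. The constructions also work for sufficiently small positive contact rates, depending on $N$, but fixation on them may be very slow. The impossibility results are proved only in the limit. The threshold for frequent contacts, and its exact value for a fixed minimal group size $K\ge3$, remain open.
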